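# Approximating Shift Bribery over Social Networks with Subadditive Costs: One Logarithm for Scoring Rules, Two for Maximin

Claude

*Autonomous unpublished manuscript*

## Abstract

In shift bribery over a social network, a campaign pays voters to move its candidate up in their rankings, and every purchased shift also reaches the voter's neighbors. Hota, Bandopadhyay, and Dey introduced this model, proved it NP-hard, and asked for approximation algorithms under richer voting rules. We determine the best polynomial-time ratio, up to constant factors and under standard complexity assumptions, for scoring rules and for Maximin. Our algorithms work on arbitrary networks. They require subadditive costs (linear costs, for example) and either integer arc weights or uncapped shifts.

Let $n$ be the number of voters, $m$ the number of candidates, and $N=n+m$. For Maximin, a greedy algorithm achieves ratio $O(\log^2N)$. Our main theorem shows that this is optimal unless $\mathsf{NP}\subseteq\mathsf{ZPTIME}(\nu^{O(\log\log\nu)})$, where $\nu$ denotes input length. Assuming only $\mathsf{NP}\neq\mathsf{ZPP}$, we exclude ratio $\log^{2-\varepsilon}N$. Both lower bounds hold for identity costs on undirected bipartite networks with unit weights, and they also apply to Schulze and Ranked Pairs. In contrast, every scoring rule admits ratio $O(\log n)$, which is optimal already for two candidates unless $\mathsf P=\mathsf{NP}$.

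## 1 Introduction

An election turns individual rankings into a collective choice, and a campaign tries to change that choice by changing the rankings. Shift bribery [2] is a standard model of such a campaign: the briber buys upward moves of a preferred candidate $c$ and wants $c$ to win as cheaply as possible. When voters are independent, its approximability is well understood. Scoring rules admit a polynomial-time approximation scheme (PTAS) [4], and the best ratio for Maximin is $\Theta(\log m)$ [3].

Voters also listen to each other. Hota, Bandopadhyay, and Dey [1] therefore placed them in a weighted network, in which a voter's final shift is her own purchased shift plus the weighted shifts purchased from her neighbors. They showed that the resulting problem, *Shift Bribery over Social Network* (SBON), contains Dominating Set even with two candidates. Their paper closes by asking for approximation algorithms and for results on richer voting rules.

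There are two known sources of logarithmic hardness here. One is choosing whom to bribe so as to reach enough voters. The other, under Maximin, is overtaking many rivals at once. In the closest covering problem, Set Cover with many partial covering constraints, the two logarithms add [10]. One might expect the same for SBON.

We show that the answer for Maximin is instead a product of two logarithms. The reason is that influence accumulates. A voter who must be moved by $K$ positions can be moved by $K$ neighbors, each bribed by one position. A well-coordinated set of unit bribes can thus serve every value of $K$ simultaneously. A briber who cannot find such a set must rely on large individual bribes, and then faces a separate covering problem at each scale $K=2,4,8,\dots$. There are logarithmically many scales, and each costs a logarithmic factor. Scoring rules escape this effect because points gained from different voters can substitute for each other.

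### 1.1 Contributions

Our algorithms apply to *subadditive instances*. These have nondecreasing subadditive costs, and either integer weights or no cap on the size of a shift (Definition 2.2). All instances with linear costs and unit weights are included.

1. **A Tight Lower Bound for Maximin.** Unless $\mathsf{NP}\subseteq\mathsf{ZPTIME}(\nu^{O(\log\log\nu)})$, there is no $o(\log^2N)$-approximation. Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no $\log^{2-\varepsilon}N$-approximation for any $\varepsilon>0$ (Theorem 3.5). This holds for identity costs, unit weights, and undirected bipartite networks. It covers every rule that elects an unbeaten candidate whenever the strict majority relation is acyclic.

2. **An Optimal Greedy Algorithm.** On subadditive instances with maximum in-degree $\Delta$, we obtain ratio $O(\log(\Delta+2)\log N)$ for Maximin and for making $c$ the Condorcet winner (Theorem 4.3). Without subadditivity, no polylogarithmic ratio is possible unless $\mathsf{NP}$ has quasi-polynomial algorithms (Observation 3.6).

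3. **All Scoring Rules.** On subadditive instances we obtain ratio $O(\log n)$, independently of the number of candidates and of the scoring vector (Theorem 4.5).

**Table 1.** Polynomial-time approximation ratios. The network upper bounds are for subadditive instances. The bound marked $\star$ assumes $\mathsf P\ne\mathsf{NP}$, and those marked $\dagger$ assume $\mathsf{NP}\not\subseteq\mathsf{ZPTIME}(\nu^{O(\log\log\nu)})$.

| Goal | No network | Network, upper bound | Network, lower bound |
|---|---|---|---|
| Win under a scoring rule | PTAS [4] | $O(\log n)$ | $\Omega(\log n)^\star$ [1, 17] |
| Win under Maximin | $\Theta(\log m)$ [3] | $O(\log^2N)$ | $\Omega(\log^2N)^\dagger$ |
| Become Condorcet winner | $\Theta(\log m)$ [3, 5] | $O(\log^2N)$ | $\Omega(\log^2N)^\dagger$ |

### 1.2 Related Work

Elkind, Faliszewski, and Slinko [2] introduced shift bribery. Elkind and Faliszewski [3] gave a 2-approximation for scoring rules and the logarithmic bounds for Maximin. We reuse their two-phase argument for scoring rules and the idea of guessing the final Maximin score. Faliszewski, Manurangsi, and Sornat [4] gave the PTAS. They also showed that, under the Exponential Time Hypothesis, Copeland is hard to approximate within almost polynomial factors even without a network. With identity costs and no network, the cost of becoming the Condorcet winner is the Dodgson score, whose approximability was studied by Caragiannis et al. [5].

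Several other models let one action affect many votes. They include combinatorial shift bribery [6], election control by cascades [7], and rank manipulation by a fixed set of influencers [8]. For the model of [1], we know of no earlier approximation guarantee, and of no superlogarithmic lower bound for Maximin.

Our rounding for scoring rules separates heavily and lightly covered elements, following Inamdar and Varadarajan [9] and Chekuri, Quanrud, and Zhang [11]. Its potential function is in the style of Young [24].

The classical example of $\log^{2-\varepsilon}$ hardness is Group Steiner Tree, due to Halperin and Krauthgamer [14]. Our reduction does not use their recursive composition. It extends the random gadgets behind Set Cover hardness [12, 13] to many scales. It starts from a robust PCP in the sense of [23], which we build by grouping questions as in Moshkovitz's fortification [18]. The analysis uses a moment argument of the kind in [19] and the truncation familiar from the strong law of large numbers [20].

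## 2 Preliminaries and Problem Definitions

Logarithms are to base 2. An election has $m$ candidates and $n$ voters, each with a linear order over the candidates. Candidates other than $c$ are *rivals*. Let $P(x,y)$ be the number of voters who prefer $x$ to $y$. The *margin* of $x$ over $y$ is $P(x,y)-P(y,x)$, and $x$ *beats* $y$ if this margin is positive. A *Condorcet winner* beats everyone else. As in [1], ties for the win are broken by a fixed order.

A *scoring rule* has a vector $\alpha_1\ge\dots\ge\alpha_m$, given in binary, and awards $\alpha_q$ points for position $q$. The *Maximin* score of $x$ is $\min_{y\ne x}P(x,y)$. In both cases the highest score wins.

A rule *respects acyclic majorities* if, whenever the relation "beats" is acyclic, nobody beats the winner. Maximin has this property: an unbeaten candidate then exists and scores at least $n/2$, while a beaten candidate scores less. So does Schulze, whose winners lie in the Schwartz set. So does Ranked Pairs, which in this case locks in every strict majority.

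**Problem Definition 2.1 (SBON [1]).** We are given an election, a candidate $c$, nonnegative arc weights $w(j,i)$ between voters, and nonnegative integer cost functions $\pi_i$ with $\pi_i(0)=0$. Put $w(i,i)=1$, and put $w(j,i)=0$ for absent arcs. A shift vector $s\in\mathbb N_0^n$ has cost $\sum_i\pi_i(s_i)$. It moves $c$ up in vote $i$ by
$$s'_i=\sum_j\lfloor s_j\,w(j,i)\rfloor$$
positions, stopping at the top. The task is to find a cheapest shift vector that makes $c$ win. Its cost is denoted OPT.

An undirected edge stands for two opposite arcs. *Identity costs* are $\pi_i(s)=s$.

**Definition 2.2.** An instance is *subadditive* if every $\pi_i$ is nondecreasing, satisfies $\pi_i(a+b)\le\pi_i(a)+\pi_i(b)$ on its domain, and one of the following holds:

- (a) the weights are integers, and each $\pi_i$ is a table on the allowed shifts $\{0,\dots,m-1\}$;
- (b) the weights are rational, all shifts in $\mathbb N_0$ are allowed, and the costs are computable in polynomial time.

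Case (a) reduces to case (b) by setting $\pi_i(s)=\pi_i(m-1)$ for larger $s$. This preserves subadditivity, and capping a solution at $m-1$ then changes neither its cost nor its outcome. Our algorithms therefore assume (b).

**Projection games.** A projection game $G$ consists of a bipartite multigraph $(A,U_0,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\psi_e:\Sigma\to\Sigma$ for each edge. Labelings $g$ of $A$ and $f$ of $U_0$ satisfy the edge $e=(a,u)$ if $\psi_e(g(a))=f(u)$. The value $\operatorname{val}(G)$ is the largest fraction of edges that can be satisfied. The repeated game $G^k$ uses $k$-tuples of vertices, edges, and labels, and requires all $k$ constraints to hold.

We use two published results.

- *Moshkovitz and Raz [15]; see also [16].* For $1/\log\nu\le\varepsilon_0\le1/2$, a 3SAT formula of size $\nu$ reduces to a biregular projection game with $\nu^{O(1)}$ edges and $\log|\Sigma|\le(1/\varepsilon_0)^{O(1)}$. The value is 1 if the formula is satisfiable and at most $\varepsilon_0$ otherwise. The reduction takes time polynomial in $\nu$ and $|\Sigma|$.
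- *Dinur and Steurer [17, Corollary 1.3].* If $\operatorname{val}(G)\le\varepsilon_0$, then $\operatorname{val}(G^k)\le(4\varepsilon_0)^{k/4}$ for every $k$.

Taking $\varepsilon_0=1/(4h^4)$ gives the form that we need.

**Fact 2.3.** There is a constant $\kappa\ge5$ with the following property. For large $\nu$ and an integer $2\le h\le\log^{1/5}\nu$, a 3SAT formula of size $\nu$ reduces, in time polynomial in $\nu$ and $|\Sigma|$, to a biregular projection game $G$ with $\nu^{O(1)}$ edges and $h\log|\Sigma|\le h^\kappa$. If the formula is satisfiable, then $\operatorname{val}(G)=1$. Otherwise $\operatorname{val}(G^k)\le h^{-k}$ for all $k$.

## 3 Results: Hardness of Approximation

We first express a simple covering problem as an election. We then prove that problem hard in two steps.

### 3.1 From threshold systems to elections

A *threshold system* has a set of variables and a list of *groups*. Each group has a positive integer threshold $K$ and a list of *rows*, and each row is a set of variables. A nonnegative integer vector $x$ satisfies a row if its entries in that row sum to at least $K$. It satisfies a group if it satisfies at least one of the group's rows. It satisfies the system if it satisfies every group. We write $|x|$ for the sum of its entries.

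Given a threshold system and an integer $b$, we build an election with identity costs. The candidates are $c$, *fillers* $z_1,\dots,z_{K_{\max}}$, where $K_{\max}$ is the largest threshold, and $b+1$ *targets* for each group. There are three kinds of voters.

- Each variable has an *influencer*, who ranks $c$ first.
- For each target $d$ and each row of its group, there are two *followers* of $d$. If the threshold is $K$, they vote
$$d\succ z_1\succ\dots\succ z_{K-1}\succ c\succ\cdots.$$
Each is joined by undirected edges of weight 1 to the influencers of that row.
- Isolated *balancing voters* ensure that any two rivals tie, that $c$ beats every filler, and that every target has margin exactly 2 over $c$.

To obtain the balancing voters, first add one voter if necessary to make the electorate, and hence every margin, even. Then use McGarvey's construction [21]. The two votes $x\succ y\succ\overrightarrow R$ and $\overleftarrow R\succ x\succ y$, where $R$ lists the remaining candidates, raise the margin of $x$ over $y$ by 2 and change no other pair.

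The network is bipartite. The construction takes time polynomial in the size of the system, $b$, and $K_{\max}$.

**Lemma 3.1.** *Fix a rule that respects acyclic majorities.*

*(a) If a 0/1 vector $x$ satisfies the system, then giving the shifts $x$ to the influencers makes $c$ the Condorcet winner and the winner.*

*(b) If $s$ makes $c$ win and $\sum_is_i\le b$, then the restriction of $s$ to the influencers satisfies the system.*

*Proof.* Shifting $c$ never changes a comparison between two rivals. After any bribery, all strict majorities therefore involve $c$, so the majority relation is acyclic.

(a) For each target $d$, the two followers belonging to a satisfied row receive a shift of at least $K$. Both now prefer $c$ to $d$, so the margin of $c$ over $d$ rises from $-2$ to at least 2. Thus $c$ beats every rival and is the only unbeaten candidate.

(b) Suppose the restriction fails some group. Call a target *touched* if one of its followers is bribed directly, or if $c$ overtakes it in a balancing vote. A follower belongs to only one target, and a balancing voter $i$ overtakes at most $s_i$ candidates. Hence at most $b$ targets are touched.

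The failed group therefore has an untouched target $d$. Its followers receive shifts smaller than $K$. All influencers and all other followers preferred $c$ to $d$ from the start. So $d$ still beats $c$, and $c$ does not win. ∎

### 3.2 Test systems with small error

A *test system* has a set $U$ of positions, an alphabet $\Gamma$, and a list $T$ of tests. Each test has its own $Q$ *slots*, and each slot $\xi$ points to a position $u(\xi)$. Each test also has *views*, indexed by a set $\Omega$. A view $\sigma$ assigns a symbol $\sigma(\xi)\in\Gamma$ to every slot of that test. The *size* of the system is $\max\{|U|,|\Gamma|,|T|,Q,|\Omega|\}$.

A *proof* is a map $f:U\to\Gamma$. Its *agreement* with a test $t$ is
$$\max_{\sigma\in\Omega}\ \Pr_{\xi\text{ slot of }t}\big[\sigma(\xi)=f(u(\xi))\big].$$
The system is *perfect* if some proof has agreement 1 with every test. It is *$(\delta,\eta)$-sound* if every proof has agreement above $\delta$ with at most an $\eta$ fraction of the tests.

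We will need $\delta$ to be only polylogarithmically small, but the number of available scales will be about $\log(1/\eta)$. Ordinary parallel repetition does not make $\eta$ small enough relative to the size. The next construction does.

Let $G$ be a biregular projection game, let $r,p,h$ be positive integers, and put $\ell=ph$. The positions are $U=U_0^r$, and the alphabet is $\Gamma=\Sigma^r$. A random test is defined as follows.

- Draw an $r\times\ell$ array $(a_{ij})$ of independent uniform vertices of $A$.
- A slot chooses, for each $i\in[r]$, an index $j_i\in[\ell]$ and an edge $e_i=(a_{ij_i},u_i)$. It points to $(u_1,\dots,u_r)$.
- A view gives each cell a label $\sigma_{ij}\in\Sigma$. Its symbol at this slot is $(\psi_{e_1}(\sigma_{1j_1}),\dots,\psi_{e_r}(\sigma_{rj_r}))$.

Draw $2^{rp}D$ independent tests, where $D=r|E|^r|\Sigma|$. The logarithm of the size is
$$O\big(r\log|E|+rph\log|\Sigma|\big).\tag{1}$$

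**Lemma 3.2.** *If $\operatorname{val}(G)=1$, the system is always perfect. If $\operatorname{val}(G^k)\le h^{-k}$ for all $k$, then with probability at least $31/32$ it is $\big((4/h)^r,\ 6\cdot2^{-rp}\big)$-sound.*

*Proof.* For the first claim, apply a satisfying labeling of $G$ to every cell and to every coordinate of every position.

For the second, fix a proof $f$. For $\mathbf a\in A^r$ define
$$\phi(\mathbf a)=\max_{\boldsymbol\sigma\in\Sigma^r}\Pr\big[(\psi_{e_i}(\sigma_i))_{i\le r}=f(u_1,\dots,u_r)\big],$$
where the $e_i=(a_i,u_i)$ are independent uniform edges at the vertices $a_i$. If the coordinates in a set $I\subseteq[r]$ are uniform and independent, and the others are fixed arbitrarily, then
$$\mathbb E\,\phi(\mathbf a)\le h^{-|I|}.\tag{2}$$
To see this, also fix the edges outside $I$. The $I$-coordinates of a maximizing $\boldsymbol\sigma$ and of $f$ then form labelings of $G^{|I|}$. By regularity, the edges in $I$ are uniform, so (2) follows.

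The agreement of $f$ with a test is at most
$$Z=\mathbb E_{\mathbf j\in[\ell]^r}\ \phi(a_{1j_1},\dots,a_{rj_r}).$$
We bound the $p$-th moment of $Z$ over the random array. Write $Z^p$ as the expectation of a product of $p$ values of $\phi$, taken at independent index vectors $\mathbf j^1,\dots,\mathbf j^p$. Reveal these vectors one at a time, together with the cells they select.

At each step, fewer than $p$ cells of each array row have been revealed. The new index in a given row therefore hits a revealed cell with probability at most $p/\ell=1/h$, independently across rows. Let $I$ be the set of rows in which it hits a new cell. The entries of those cells are still independent and uniform. By (2), the conditional expectation of the new factor is at most
$$\sum_{I\subseteq[r]}h^{-(r-|I|)}\,h^{-|I|}=(2/h)^r.$$
Thus $\mathbb E Z^p\le(2/h)^{rp}$, and Markov's inequality gives $\Pr[Z>(4/h)^r]\le2^{-rp}$.

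The number of sampled tests whose agreement with $f$ exceeds $(4/h)^r$ is therefore binomial with mean at most $D$. By the Chernoff bound, it exceeds $6D$ with probability at most $2^{-6D}$. There are at most $2^D$ proofs, so a union bound completes the argument. ∎

### 3.3 From test systems to threshold systems

The next estimate is the source of the second logarithm. It says that one distribution with small mean cannot be effective at all scales at once.

**Lemma 3.3.** *Let $Y\ge0$ have mean $\mu\le1/2$. For each $K\in\{2,4,\dots,2^L\}$, let $Y_{K,1},\dots,Y_{K,K}$ be independent nonnegative variables whose distributions average to that of $Y$. Put $q_K=\Pr[\sum_iY_{K,i}\ge K]$. Then every $q_K\le1/2$, and*
$$\sum_Kq_K\le10\mu.$$

*Proof.* The first claim is Markov's inequality.

Some $Y_{K,i}$ is at least $K$ with probability at most $K\Pr[Y\ge K]$. The truncated sum $\sum_iY_{K,i}\mathbf 1[Y_{K,i}<K]$ has mean at most $K/2$ and variance at most $K\,\mathbb E[Y^2\mathbf 1[Y<K]]$. Chebyshev's inequality gives
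$$q_K\le K\Pr[Y\ge K]+\frac4K\,\mathbb E\big[Y^2\mathbf 1[Y<K]\big].$$
For every $y\ge0$, summing over powers of two gives $\sum_{K\le y}K\le2y$ and $\sum_{K>y}4y^2/K\le8y$. Take expectations at $y=Y$. ∎

Now take a test system of size at most $2^\lambda$ and an integer $1\le L\le\lambda$. Put $W=2^L$ and $\rho=L\lambda$. Replace each test by $W$ numbered copies, which preserves perfection and soundness. Let $k$ be the resulting number of tests. Discard positions to which no slot points.

The variables of the threshold system are the pairs $(t,\sigma)$ of a test and a view. Let $v$ be their number, and put $b=\rho k$.

Fix a position $u$ and a scale $K\in\{2,4,\dots,W\}$. Split the copy numbers into $K$ equal intervals. This splits the slots pointing to $u$ into $K$ equal blocks, and slots in different blocks belong to different tests.

A *random group of type $(u,K)$* has threshold $K$ and one row for each $\tau\in\Gamma$. Independently for each $\tau$, draw a uniform slot $\xi_i$ from each block $i$. Let $t_i$ be its test, and take the row
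$$\{(t_i,\sigma):\ i\in[K],\ \sigma(\xi_i)=\tau\}.$$
For each type, draw $M=2^{40\lambda}(vb+4)$ independent groups. The resulting system has size $2^{O(\lambda)}$.

**Lemma 3.4.** *If the test system is perfect, then some 0/1 vector $x$ with $|x|=k$ satisfies the threshold system. If the test system is $\big(\frac1{16\rho},\frac1{16W}\big)$-sound, then with probability at least $1-e^{-4}$ no vector with $|x|\le\rho k$ satisfies it.*

*Proof.* Suppose $f$ has agreement 1 with every test. For each test, set the variable of one fully agreeing view to 1. In any group of type $(u,K)$, the row for $\tau=f(u)$ then has sum $K$.

Now assume soundness, and fix $x$ with $|x|\le\rho k$. Let $X_t=\sum_\sigma x_{t,\sigma}$, so the average of $X_t$ is at most $\rho$. For a slot $\xi$ of test $t$, put
$$y(\xi,\tau)=\min\Big\{W,\ \sum_{\sigma:\,\sigma(\xi)=\tau}x_{t,\sigma}\Big\}.$$
Since $K\le W$, a row for $\tau$ is satisfied exactly when $\sum_iy(\xi_i,\tau)\ge K$. Let $\mu(u,\tau)$ be the average of $y(\xi,\tau)$ over the slots pointing to $u$.

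*Choosing a position.* Let $u$ be the position of a uniformly random slot. Since $\sum_\tau y(\xi,\tau)\le X_t$, we have
$$\mathbb E_u\sum_\tau\mu(u,\tau)\le\rho.$$

Define a proof by letting $f(u)$ maximize $\mu(u,\cdot)$. If $f$ has agreement at most $1/(16\rho)$ with $t$, then $y(\xi,f(u(\xi)))$ averages at most $X_t/(16\rho)$ over the slots of $t$. The other tests form at most a $1/(16W)$ fraction, and on them this average is at most $W$. Hence
$$\mathbb E_u\max_\tau\mu(u,\tau)\le\frac1{16}+\frac1{16}=\frac18.$$

Applying Markov's inequality to both bounds, we find a position $u$ with
$$\max_\tau\mu(u,\tau)\le\frac12\qquad\text{and}\qquad\sum_\tau\mu(u,\tau)\le2\rho.$$

*Choosing a scale.* For this $u$, let $q(K,\tau)$ be the probability that $x$ satisfies the random row for $\tau$ at scale $K$. The blocks have equal size, so Lemma 3.3 applies to each $\tau$. It gives $q(K,\tau)\le1/2$ and $\sum_K\sum_\tau q(K,\tau)\le20\rho$. Among the $L$ scales, one therefore has
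$$\sum_\tau q(K,\tau)\le20\rho/L=20\lambda.$$

The rows are independent, and $1-q\ge4^{-q}$ on $[0,1/2]$. So $x$ fails a random group of type $(u,K)$ with probability at least $2^{-40\lambda}$.

*Union bound.* The type $(u,K)$ depends on $x$ but not on the random groups. Thus $x$ satisfies the whole system with probability at most $(1-2^{-40\lambda})^M\le e^{-vb-4}$. There are at most $(b+1)^v\le e^{vb}$ vectors to consider. ∎

### 3.4 The lower bound

Combining the three constructions gives our main theorem.

**Theorem 3.5.** *Fix a rule that respects acyclic majorities, such as Maximin, Schulze, or Ranked Pairs. The following hold for SBON with identity costs on undirected bipartite networks with unit weights.*

1. *There is a constant $\gamma>0$ such that no polynomial-time algorithm has ratio $\gamma\log^2N$, unless $\mathsf{NP}\subseteq\mathsf{ZPTIME}(\nu^{O(\log\log\nu)})$.*
2. *For every $\varepsilon\in(0,1)$, no polynomial-time algorithm has ratio $\log^{2-\varepsilon}N$, unless $\mathsf{NP}=\mathsf{ZPP}$.*

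*The same bounds hold for making $c$ the Condorcet winner.*

*Proof.* Take a 3SAT formula of large size $\nu$, and put $\Lambda=\lceil\log\nu\rceil$. Apply Fact 2.3 and the construction of Section 3.2 with the following parameters.

| | $h$ | $p$ | $r$ |
|---|---|---|---|
| Part 1 | $8$ | $\Lambda$ | $\lceil3\log\Lambda\rceil$ |
| Part 2 | $\lceil\Lambda^{\varepsilon/(2\kappa)}\rceil$ | $\lceil\Lambda^{1-\varepsilon/2}\rceil$ | $\lceil8\kappa/\varepsilon\rceil$ |

In both cases $ph\log|\Sigma|=O(\Lambda)$ and $(4/h)^r\le\Lambda^{-3}$. By (1), the test system has size at most $2^\lambda$, where $\lambda=Cr\Lambda$ for a suitable integer constant $C$.

Set $L=rp-7$ and $\rho=L\lambda$. Then $L\le\lambda$ and $\rho=O(r^2\Lambda^2)$. For large $\nu$ we have
$$(4/h)^r\le\frac1{16\rho},\qquad6\cdot2^{-rp}\le\frac1{16\cdot2^L}.$$
So the soundness provided by Lemma 3.2 suffices for Lemma 3.4. Build the threshold system, and then the election of Section 3.1 with $b=\rho k$. The running time and $N$ are both $2^{O(\lambda)}$. By Lemmas 3.1, 3.2, and 3.4:

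- if the formula is satisfiable, then always $\mathrm{OPT}\le k$;
- otherwise, $\mathrm{OPT}>\rho k$ with probability at least $1-1/32-e^{-4}>0.9$.

The same gap holds for the Condorcet objective, because a Condorcet winner also wins under Maximin.

In Part 1, the time is $\nu^{O(\log\log\nu)}$ and $L=\Theta(\lambda)$. Hence $\rho=\Omega(\lambda^2)=\Omega(\log^2N)$. In Part 2, the time is polynomial and $\rho=\Omega(\Lambda^{2-\varepsilon/2})$, which exceeds $\log^{2-\varepsilon}N$ for large $\nu$.

An algorithm with the stated ratio would thus give a test that accepts every satisfiable formula and rejects every unsatisfiable one with probability at least $0.9$. Repetition and self-reducibility let us find a satisfying assignment with high probability whenever one exists. Answering only after a rejection or a verified assignment gives a zero-error algorithm within the claimed time bound. ∎

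The election construction also shows why our Maximin algorithm must restrict the costs.

**Observation 3.6.** *For the rules of Theorem 3.5 and arbitrary nondecreasing costs, no polynomial-time algorithm has ratio $2^{\log^{1-\varepsilon}N}$ for any $\varepsilon\in(0,1)$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(\nu^{\operatorname{polylog}\nu})$.*

*Proof.* Min-Rep has this hardness [22]. Its input is a bipartite graph with each side partitioned into classes. The task is to select the fewest vertices so that every adjacent pair of classes is joined by an edge with both ends selected.

Use one variable per vertex and one group per adjacent pair of classes. The group has threshold 2, and its rows are the edges between the two classes. Let $b$ be the number of vertices. In the election, charge each influencer 1 for shift 1 and $(b+1)s$ for a shift $s\ge2$. By Lemma 3.1, every winning bribery of cost at most $b$ gives a Min-Rep solution of no larger size, and every Min-Rep solution gives a winning bribery of equal cost. ∎

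## 4 Results: Approximation Algorithms

Throughout this section the instance is subadditive.

### 4.1 Moves and passes

A *pass* is a pair $e=(i,d)$ such that voter $i$ initially prefers $d$ to $c$. Its *depth* $\tau_e$ is the distance between the two candidates in that vote. A shift vector $s$ *realizes* $e$ if $s'_i\ge\tau_e$. Let $\mathcal E(s)$ be the set of realized passes, and let $\mathcal E_d$ be the set of all passes involving rival $d$.

Let $H$ be the least power of two such that $Hw(j,i)\ge m$ for every positive weight. A *move* is a shift vector with a single nonzero entry, which is a power of two not exceeding $H$. There are polynomially many moves. For a move $j$ and a pass $e=(i,d)$, define
$$a_{ej}=\min\{1,\ (\text{shift that }j\text{ causes in vote }i)/\tau_e\}.$$

**Lemma 4.1.** *(a) A sum of moves, with repetitions allowed, costs at most the sum of their costs. It realizes $e$ whenever their coefficients $a_{ej}$ sum to at least 1.*

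*(b) For every shift vector $s^*$ there is a set $J^*$ of moves, at most one per voter, of total cost at most $2\operatorname{cost}(s^*)$, such that $\sum_{j\in J^*}a_{ej}\ge1$ for all $e\in\mathcal E(s^*)$.*

*Proof.* Part (a) follows from subadditivity and from $\lfloor x+y\rfloor\ge\lfloor x\rfloor+\lfloor y\rfloor$.

For (b), round each nonzero entry of $s^*$ up to a power of two and cap it at $H$. This at most doubles the cost. A capped entry moves $c$ to the top of every vote that it affects, so no pass is lost. ∎

A *bundle* $2^kj$ consists of $2^k$ copies of the move $j$. If $a_{ej}>0$, the least $k\ge0$ with $2^ka_{ej}\ge1$ gives a bundle that realizes $e$ on its own. This $k$ satisfies
$$2^k<2/a_{ej}.\tag{3}$$

### 4.2 Maximin and Condorcet winners

Suppose each rival $d$ has an integer *quota* $0\le k_d\le|\mathcal E_d|$, and we must realize at least $k_d$ passes from $\mathcal E_d$. The *deficit* of $s$ is
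$$R(s)=\sum_d\max\{0,\ k_d-|\mathcal E(s)\cap\mathcal E_d|\}.$$

Let $k_0=\lceil\log(2\Delta+2)\rceil$. The greedy algorithm starts with $s=0$ and considers the bundles $2^kj$ with $0\le k\le k_0$. While the deficit is positive, it adds a bundle of least cost per unit decrease in the deficit.

**Lemma 4.2.** *The greedy algorithm meets all quotas at a cost of at most $8(k_0+1)(1+\ln nm)$ times the minimum.*

*Proof.* Let $s^*$ meet the quotas at minimum cost $B$, and take $J^*$ from Lemma 4.1. Consider a step with deficit $R>0$. Choose $F\subseteq\mathcal E(s^*)\setminus\mathcal E(s)$ containing, for each rival, exactly as many passes as are still required. Then $|F|=R$. A bundle that realizes $q$ members of $F$ lowers the deficit by at least $q$.

Give weight $2^{-k}$ to the bundle $2^kj$, for every $j\in J^*$ and $0\le k\le k_0$. The total weighted cost is at most $2(k_0+1)B$.

Fix $e\in F$. At most $\Delta+1$ moves of $J^*$ affect its voter. Hence the moves with $a_{ej}\ge1/(2\Delta+2)$ have coefficients summing to at least $1/2$. By (3), each of them has a bundle of weight at least $a_{ej}/2$ that realizes $e$. So the bundles realizing $e$ have total weight at least $1/4$.

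The total weighted decrease in the deficit is therefore at least $R/4$. Some bundle thus costs at most $8(k_0+1)B/R$ per unit decrease. The initial deficit is at most $nm$, and summing over the steps gives the harmonic bound. ∎

**Theorem 4.3.** *On subadditive instances with maximum in-degree $\Delta$, SBON under Maximin has a deterministic polynomial-time $O(\log(\Delta+2)\log N)$-approximation. So does the problem of making $c$ the Condorcet winner. In particular, both have ratio $O(\log^2N)$.*

*Proof.* Each realized pass in $\mathcal E_d$ raises $P(c,d)$ by one, so lower bounds on the values $P(c,d)$ are quotas. For the Condorcet objective, require $P(c,d)\ge\lfloor n/2\rfloor+1$ for all $d$.

For Maximin, try each $\theta\in\{0,\dots,n\}$ as the final score of $c$. Put $\theta_d=\theta$ if ties favor $c$ over $d$, and $\theta_d=\theta-1$ otherwise. The value $I_d=\min_{d'\ne c,d}P(d,d')$, taken as infinite when $m=2$, is unaffected by bribery. Require
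$$P(c,d)\ge\theta\ \text{ for all }d,\qquad P(c,d)\ge n-\theta_d\ \text{ whenever }I_d>\theta_d.$$
Skip $\theta$ if some requirement exceeds $n$.

These requirements give $c$ a score of at least $\theta$ and each rival $d$ a score of at most $\theta_d$, so $c$ wins. An optimal bribery meets them for its own value of $\theta$. Apply Lemma 4.2 for each $\theta$ and return the cheapest result. ∎

### 4.3 Scoring rules

For scoring rules it suffices to collect enough total value, regardless of which rivals it comes from. This saves a logarithm. Given values $p_e\ge0$, we write $p(F)=\sum_{e\in F}p_e$.

**Lemma 4.4.** *Given rational values $p_e\ge0$ and $B>0$, one can find in polynomial time a vector $s$ of cost $O(B\log n)$ such that $p(\mathcal E(s))\ge p(\mathcal E(s^*))$ for every $s^*$ of cost at most $B$.*

*Proof.* Put $D=6B$. Give move $j$ the *price* $\gamma_j=\operatorname{cost}(j)+B/n$, and discard moves of price above $D$. Define $\hat a_{ej}=a_{ej}$ if $a_{ej}\ge\gamma_j/D$, and $\hat a_{ej}=0$ otherwise. Solve the linear program
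$$\max\sum_ep_ez_e\quad\text{subject to}\quad z_e\le\sum_j\hat a_{ej}x_j,\quad\sum_j\gamma_jx_j\le D,\quad x\ge0,\quad0\le z\le1.$$

If $s^*$ costs at most $B$, then its set $J^*$ has total price at most $D/2$. For any pass, the coefficients on $J^*$ that were set to zero therefore sum to at most $1/2$. Taking $x_j=2$ on $J^*$ shows that the optimum of the program is at least $p(\mathcal E(s^*))$.

Fix an optimal solution $(x,z)$. Call $e$ *heavy* if $z_e\ge1/2$, and *light* otherwise. We realize every heavy pass, and also light passes of total value at least $V=\sum_{e\text{ light}}p_ez_e$. Together these attain at least the optimum of the program.

*Heavy passes.* It suffices to realize the deepest heavy pass of each voter, so at most $n$ passes matter. Give each of them weight $\omega_e=1$, and let $\Phi=\sum_e\omega_e$. Buying move $j$ multiplies each $\omega_e$ by $1-\hat a_{ej}/2$.

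The $x$-weighted sum of the possible decreases in $\Phi$ is at least $\Phi/4$. Hence some move decreases $\Phi$ by at least $\gamma_j\Phi/(4D)$. Buy such moves until $\Phi\le1/2$. The total price is at most $4D\ln(2n)+D$. Since every price is at least $D/(6n)$, this takes polynomially many steps.

At the end, for each of these passes,
$$\frac12\ge\omega_e\ge1-\frac12\sum_{j\text{ bought}}\hat a_{ej},$$
where the sum counts repetitions. By Lemma 4.1(a), the pass is realized.

*Light passes.* Consider the bundles $2^kj$ whose price $2^k\gamma_j$ is at most $2D$, and give each the weight $x_j2^{-k}$. Each move has at most $\log(24n)$ such bundles, so the total weighted price is at most $D\log(24n)$.

If $\hat a_{ej}>0$, the bundle in (3) has price at most $2\gamma_j/a_{ej}\le2D$ and is therefore included. The bundles realizing $e$ thus have total weight at least $\sum_jx_j\hat a_{ej}/2\ge z_e/2$.

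Let $C$ be the set of light passes realized so far. As long as $p(C)<V$,
$$\sum_{e\text{ light},\ e\notin C}p_ez_e\ \ge\ V-\frac{p(C)}2\ >\ \frac V2.$$
Some bundle therefore adds light value at a rate of at least $V/(4D\log(24n))$ per unit price. Buy such bundles until $p(C)\ge V$. Each purchase realizes a new pass. All purchases before the last have total price at most $4D\log(24n)$, and the last has price at most $2D$.

Return the sum of everything bought. ∎

With this lemma, the two-phase argument of Elkind and Faliszewski [3] applies to networks.

**Theorem 4.5.** *On subadditive instances, SBON has a deterministic polynomial-time $O(\log n)$-approximation for every scoring rule, even when the scoring vector is part of the input. Unless $\mathsf P=\mathsf{NP}$, no ratio $o(\log n)$ is possible, even with two candidates, identity costs, and unit weights.*

*Proof.* If $d$ is in position $q$ of vote $i$, give the pass $e=(i,d)$ the value $p_e=\alpha_q-\alpha_{q+1}$. Realizing it transfers $p_e$ points from $d$ to $c$. A shift vector that realizes the set $F$ therefore increases the lead of $c$ over $d$ by
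$$p(F)+p(F\cap\mathcal E_d).\tag{4}$$

Suppose $B\ge\mathrm{OPT}$, and let $F^*$ be the set of passes realized by an optimal solution. Apply Lemma 4.4 to obtain $s^1$, and put $F_1=\mathcal E(s^1)$. Apply the lemma again, with the values on $F_1$ set to zero, to obtain $s^2$. Let $F=\mathcal E(s^1+s^2)$ and $g=p(F^*\setminus F_1)$.

The first call gives $p(F_1)\ge p(F^*)$, and the second adds value at least $g$ outside $F_1$. Since also $F\supseteq F_1$,
$$p(F)\ge p(F^*)+g,\qquad p(F\cap\mathcal E_d)\ge p(F^*\cap\mathcal E_d)-g.$$
By (4), the lead of $c$ over each rival is at least its lead in the optimal solution. So $c$ wins, at cost $O(B\log n)$.

To find $B$, first check whether buying all moves of cost zero makes $c$ win. If not, then $\mathrm{OPT}\ge1$. Try $B=1,2,4,\dots$ until $c$ wins, which happens for some $B<2\,\mathrm{OPT}$.

For the lower bound, the reduction in [1, Theorem 3.1] turns a graph on $n_0$ vertices into a two-candidate instance with $2n_0-1$ voters whose optimum equals the domination number. Approximating the domination number within some factor $\Omega(\log n_0)$ is NP-hard, by [17] and the standard reduction from Set Cover. ∎

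## 5 Conclusion

On subadditive instances, and under the stated complexity assumptions, the approximability of shift bribery over social networks is $\Theta(\log n)$ for scoring rules and $\Theta(\log^2N)$ for Maximin. In both cases the network adds one logarithmic factor to the classical ratio. For Maximin, the plain greedy algorithm is optimal up to a constant.

Three questions remain open. First, the tight Maximin bound uses a slightly superpolynomial randomized reduction, and we do not know whether it follows from $\mathsf P\ne\mathsf{NP}$ alone. Second, we have no matching algorithms for Schulze or Ranked Pairs. Third, it would be interesting to classify the scoring rules that keep a logarithmic ratio under arbitrary costs, or under fractional weights with capped shifts.
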